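# Head Starts and Default Classes: How Feature Learning Strength Chooses Between the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong feature learning can hurt a classifier that is stopped at a target training risk. The existing explanation follows one class at a time. We ask what happens when both classes must share one stopping time. For two-layer ReLU networks trained by logistic gradient flow on any orthogonally separable dataset, we determine the predictor to leading order, jointly in the initialization scale $\alpha$ and the target risk $\eta$.

Without a bias, the stopped network generically has no limit as $\alpha\to0$. One class acquires a margin of order $\log\log(1/\alpha)$, and the normalized network converges to a single neuron. With a trainable output bias the effect is exponentially larger. The intercept grows to $\log(1/\alpha)$ times the difference of the reciprocal norms of the class means. Until then, one class is fitted by the intercept alone.

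On imbalanced Gaussian mixtures this gives a sharp threshold. If the minority mean is more than $45^\circ$ from the signal, the minority test error jumps from $0$ to $1$ as $\alpha$ falls below an explicit power of $\eta$. Imposing the same feature learning strength through an output multiplier avoids this failure.

## 1 Introduction

The scale of a network's output controls how far its features move during training (Chizat et al., 2019; Woodworth et al., 2020). Yeom, Ha and Lee (2026) study this *feature learning strength* (FLS) for networks stopped at a target training risk, and observe that too much of it degrades generalization. They attribute the loss to *over-alignment*: the neurons serving a class point too precisely at its empirical mean.

Their analysis makes two simplifications. It follows the subnetwork of one class and stops when the risk *of that class* reaches the target. It also omits biases, so that shrinking the initialization is equivalent to shrinking an output multiplier. A real network has only one stopping time, and it usually has an output bias.

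**Contribution.** We study two questions.

> **Q1.** When both classes are stopped together, does strong feature learning treat them alike?
>
> **Q2.** If not, what does this cost in test error, and does it matter how the FLS is imposed?

The answer to **Q1** is no, and the asymmetry is governed by the *lengths* of the class means. In the bias-free model, one class is learned first and keeps growing while it waits for the other (Theorem 4.3). As a result, the test loss on a Gaussian mixture diverges as $\alpha\to0$. With an output bias, the waiting class is fitted by the intercept, which starves its neurons of gradient. We give a formula for the resulting network that is uniform over the whole trajectory (Theorem 4.5).

For **Q2**, we solve the dynamics on a high-dimensional Gaussian mixture and locate the FLS at which the minority class is lost (Theorem 4.7). Beyond it, the network fits the training set in time $O(\log(1/\alpha))$, but lasting generalization takes time $\alpha^{-\tau_\star+o(1)}$ for an explicit $\tau_\star$. For sufficiently noisy data, earlier stopping does not help either.

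**Notation.** We write $[u]_+=\max\{u,0\}$ and use $c\in\{+,-\}$ both as a class index and as the number $\pm1$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout, $\Lambda:=\log(1/\alpha)$.

## 2 Related Work

**Orthogonally separable data.** Phuong and Lampert (2021) identify the infinite-time limit of a bias-free network as a pair of max-margin neurons. Min et al. (2024) quantify how neurons specialize to one class at small initialization. The two signs are known to be learned at different times, for orthogonal inputs with the square loss (Boursier et al., 2022) and for two-point data (Wang and Ma, 2023). We determine what this delay does to the stopped classifier. Moroshko et al. (2020) introduced joint limits in scale and training accuracy, for diagonal linear networks at large initialization.

**Output biases.** The closest work is Wang et al. (2023). For a model with activation $z^r$, $r\ge3$, on orthogonal clusters, they show that classes are learned in sequence and that the last one is classified by its bias. They prove a bias gap of $\Omega(1)$ and use it to explain plateaus along linear interpolation paths. That qualitative mechanism is theirs. We treat ReLU networks of any width on arbitrary orthogonally separable data, find the exact leading term of the gap, and compute its effect on test error. The infinite-time theory of networks with biases (Kunin et al., 2023) does not detect this term, which vanishes after normalization at fixed $\alpha$.

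**Delayed generalization.** Lyu et al. (2024) prove grokking from large initialization with weight decay. The delay found here is caused by small initialization. Vedantam et al. (2026) study the role of the intercept in delayed generalization of linear models. High-dimensional linear classifiers are also known to be sensitive to unequal class sizes (Hall et al., 2005). In our setting, the same data are classified correctly or incorrectly depending on the FLS.

## 3 Problem Formulation

### 3.1 Formulation

We use the model of Yeom et al. (2026), with an optional output bias:
$$f(x)=\sum_{j=1}^h v_j[\langle w_j,x\rangle]_++b,\qquad L=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \ell(u)=\log(1+e^{-u}).$$
Let $p_i=1/(1+e^{y_if(x_i)})$. A *gradient flow* is a locally absolutely continuous curve that satisfies, for almost every $t\ge0$,
$$\dot w_j=\frac{v_j}n\sum_ip_is_{ij}y_ix_i,\qquad \dot v_j=\frac1n\sum_ip_iy_i[\langle w_j,x_i\rangle]_+,\qquad \dot b=\frac\nu n\sum_ip_iy_i .$$
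Here $s_{ij}\in[0,1]$ is any subgradient of $[\cdot]_+$ at $\langle w_j,x_i\rangle$. Our results hold for every such curve, and hence for every Clarke solution. The stopping time is $t_\eta=\inf\{t:L(t)\le\eta\}$.

**Feature learning strength.** Fix nonzero vectors $\mathsf W_j$ and signs $\varepsilon_j$, and set
$$w_j(0)=\alpha\mathsf W_j,\qquad v_j(0)=\varepsilon_j\|w_j(0)\|,\qquad b(0)=0.$$
The bias learning rate $\nu$ distinguishes three settings.

- $\nu=0$ is the bias-free network.
- $\nu=1$ is *initialization scaling* of a network with a bias. We allow any fixed $\nu>0$.
- $\nu=\alpha^2$ is *output scaling*. A unit-scale network with parameters $(\tilde w,\tilde v,\tilde b)$ is multiplied by $\alpha^2$ and trained at rate $\alpha^{-2}$. The substitution $(w,v,b)=(\alpha\tilde w,\alpha\tilde v,\alpha^2\tilde b)$ gives the flow above.

Let $I_c=\{i:y_i=c\}$, $n_c=|I_c|$ and $V_c=\{j:\varepsilon_j=c\}$.

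**Assumption 3.1.** There is $\lambda\in(0,1]$ such that $y_iy_k\langle x_i,x_k\rangle\ge\lambda\|x_i\|\|x_k\|>0$ for all $i,k$. For each $c$, there are $j\in V_c$ and $i\in I_c$ with $\langle\mathsf W_j,x_i\rangle>0$.

The first condition is orthogonal separability. For Gaussian $\mathsf W_j$ and uniform signs, the second holds with probability at least $1-2(3/4)^h$ when both classes are present.

### 3.2 Key definitions

Let $\bar x_c$ be the mean of class $c$, and let $m_c=\|\bar x_c\|$. Write the shortest vector in the convex hull of class $c$ as $\gamma_cu_c$, with $\|u_c\|=1$ and $\gamma_c>0$. The *max-margin neuron* of the class is
$$N_c(x)=[\langle u_c,x\rangle]_+/\gamma_c .$$

**Definition 3.2.** The *strength*, *residual* and *clock* of class $c$ are
$$R_c=\gamma_c\sum_{j\in V_c}v_j^2,\qquad P_c=\frac1n\sum_{i\in I_c}p_i,\qquad S_c(t)=\int_0^tP_c .$$

The intercept records the difference between the two clocks:
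$$b=\nu(S_+-S_-).\tag{1}$$

## 4 Theoretical Analysis

In Sections 4.1–4.3, Assumption 3.1 holds and $\alpha\le\alpha_0$. The threshold $\alpha_0$ and all implied constants may depend on the data, on $(\mathsf W_j,\varepsilon_j)_j$, and on parameters declared fixed. They do not depend on $\alpha$, $\eta$, $t$ or $x$. All proofs are in the Appendix.

### 4.1 The strength and the clock of a class

The first lemma reduces the network to the three numbers $R_+$, $R_-$ and $b$.

**Lemma 4.1.** *Uniformly in $\nu\ge0$ and $t\ge0$,*
$$\min_{i\in I_c}y_if(x_i)=R_c+cb+O(1),$$
$$f(x)=R_+N_+(x)-R_-N_-(x)+b+O\big(\|x\|\sqrt{R_++R_-}\big).$$

The second gives the amount of clock that a class needs to reach a given strength.

**Lemma 4.2.** *Uniformly in $\nu\ge0$ and $t\ge0$,*
$$2m_cS_c=\log(1+R_c/\alpha^2)+O(\log(2+R_c)).$$

A class therefore becomes visible when its clock reaches about $\Lambda/m_c$. The two classes generally reach this point at different times.

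### 4.2 Without a bias: a head start

**Theorem 4.3.** *Let $0\le\nu\le\alpha^2$ and $n_+m_+>n_-m_-$. Fix $\bar\eta<\frac{\min_cn_c}{n}\log2$. For $\eta\in[\alpha,\bar\eta]$, put $M=\log(1/\eta)$ and $H=\max\{M,\log\Lambda\}$. At time $t_\eta$,*
$$f(x)=H\,N_+(x)-M\,N_-(x)+O\big((1+\|x\|)\sqrt H\big).$$

Up to renaming the classes, the hypothesis on $n_cm_c$ excludes only an exact tie. Along $\eta=\Lambda^{-q}$ with $q>0$, the normalized network tends to $N_+-\min\{q,1\}N_-$. The familiar limit $N_+-N_-$ is recovered exactly when $q\ge1$.

**Corollary 4.4.** *In the setting of Theorem 4.3, fix $\eta\le\bar\eta$ and let $\alpha\to0$. Then $f/\log\Lambda\to N_+$ uniformly on bounded sets. For every test distribution with $\mathbb E\|x\|<\infty$,*
$$\frac{\mathbb E\,\ell(yf(x))}{\log\log(1/\alpha)}\longrightarrow\mathbb E\big[N_+(x)\mathbf 1\{y=-1\}\big].$$

The limit is positive for every nondegenerate Gaussian mixture. Thus, at equal training risk, sufficiently strong feature learning has a larger test loss than any fixed FLS.

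**Comparison with prior work.** Yeom et al. (2026) describe a small-norm predictor that stays near the class mean. Under a common stopping time, the leading class leaves that regime. Its norm diverges and its direction tends to the max-margin direction $u_+$.

### 4.3 With a bias: a default class

In Theorem 4.3 the waiting class keeps a large residual, so its clock keeps running. A trainable intercept removes that residual.

**Theorem 4.5.** *Fix $\nu>0$ and name the classes so that $m_+\ge m_-$. For any $t\ge0$, put*
$$M=\log\frac1{L(t)},\qquad \Delta=\frac1{m_-}-\frac1{m_+},\qquad B=\min\{M,\ \nu\Delta\Lambda\},\qquad \zeta=\log(2+M).$$
*Then*
$$b=-B+O(\zeta),\qquad R_\pm=M\pm B+O(\zeta),\tag{2}$$
$$M-O(\zeta)\le\log(1+t)\le M+\log\Lambda+O(\zeta).\tag{3}$$
*Consequently,*
$$\boxed{\,f(x)=(M+B)\,N_+(x)-(M-B)\,N_-(x)-B+O\big((1+\|x\|)\sqrt{1+M}\big).}$$
*For every fixed $M_0$, we also have $R_-=O(\alpha^{2m_-\Delta})$ while $M\le M_0$.*

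Suppose $\Delta>0$. Training then has two regimes.

**One class has features.** While the risk exceeds $\alpha^{\nu\Delta}$, the network is approximately $M(2N_+-1)$. The negative class is the default answer. At any fixed target risk, its neurons vanish as $\alpha\to0$.

**Both classes have features.** Below risk $\alpha^{\nu\Delta}$, the second subnetwork grows. The intercept does not return to zero, but stays at $-\nu\Delta\Lambda+O(\zeta)$.

To leading order, $f/M$ depends on $(\alpha,\eta)$ only through $\log\alpha/\log\eta$. It is independent of the width and of the initial directions.

The bias also changes which class leads. Without it the larger $n_cm_c$ wins, and with it the larger $m_c$ wins. Noise inflates the norm of a mean of few samples, so the class that gets features can be the *minority*.

### 4.4 Test error on Gaussian mixtures

Let $x=ys+\sigma z$, with $\|s\|=1$ and $z\sim\mathcal N(0,I_d)$. We take $n\to\infty$ with
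$$n_c/n\to\pi_c\in(0,1),\qquad \sigma^2d/n\to\xi\in(0,\infty),\qquad d/(n^2\log n)\to\infty .$$
The training set is then orthogonally separable with high probability. The angle between $\bar x_c$ and $cs$ tends to $\phi_c$, where $\tan^2\phi_c=\xi/\pi_c$. As in the moderate regime of Yeom et al., this angle lies strictly between $0$ and $\pi/2$.

In this subsection $m_c$ denotes the limiting norm $1/\cos\phi_c$. The widths $h_c=|V_c|\ge1$ are fixed, and the $\mathsf W_j$ are independent uniform unit vectors. Let $\mathcal E_c(t)=\Pr(yf(x)\le0\mid y=c)$ be the test error on class $c$. Limits in $n$ are in probability.

**Proposition 4.6.** *Fix any $\alpha>0$ and $\nu\ge0$. Starting from $S_\pm(0)=0$, solve*
$$\dot S_c=\frac{\pi_c}{1+e^{R_c+cb}},\qquad R_c=\frac{\alpha^2h_cm_c}2\sinh(2m_cS_c),\qquad b=\nu(S_+-S_-).\tag{4}$$
*All training margins in class $c$ converge to $R_c+cb$, uniformly on bounded time intervals. Moreover, $\mathcal E_c\to\mathbf 1\{\Gamma_c<0\}$ uniformly on compact sets of times where*
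$$\Gamma_c:=R_c\cos^2\phi_c+cb$$
*does not vanish.*

A test point receives only the fraction $\cos^2\phi_c$ of the strength of its class, but it receives the whole intercept.

**Theorem 4.7.** *Let $\pi_+<\pi_-$ and $\phi=\phi_+$, and define*
$$\tau_\star=\nu\,(\cos\phi_--\cos\phi_+)\tan^2\phi .$$
*In each part, $n\to\infty$ with $\alpha$ and $\eta$ fixed. The required smallness of $\alpha$ and $\eta$ does not depend on $n$ or $d$.*

**(a) Threshold.** *Fix $\nu>0$ and $\epsilon\in(0,\tau_\star)$. There are $\alpha_0,\eta_0>0$ such that for $\alpha\le\alpha_0$ and $\eta\le\eta_0$, the network stopped at $t_\eta$ has zero training error with high probability, $\mathcal E_-\to0$, and*
$$\mathcal E_+\to\begin{cases}1&\text{if }\phi>\pi/4\text{ and }\eta\ge\alpha^{\tau_\star-\epsilon},\\[2pt]0&\text{if }\phi<\pi/4\text{ or }\eta\le\alpha^{\tau_\star+\epsilon}.\end{cases}$$

**(b) Early stopping.** *Fix $\nu>0$ and $\tau\in(0,\tau_\star)$, and suppose $2\cos^2\phi+4\nu^{-1}\cos\phi<1$. For all small $\alpha$ and every $t_0>0$, we have $\mathcal E_+\to1$ uniformly on $[t_0,\alpha^{-\tau}]$.*

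**(c) Output scaling.** *Fix $\eta\in(0,\pi_+\log2)$ and let $0\le\nu\le\alpha^2$. For all small $\alpha$, both $\mathcal E_+$ and $\mathcal E_-$ tend to $0$ at $t_\eta$.*

For $\phi>\pi/4$, the critical scale is therefore $\alpha=\eta^{1/\tau_\star+o(1)}$. The proof shows that (3) also holds for (4). Hence the training error vanishes by time $O(\Lambda)$, while the minority class is finally recovered at time $\alpha^{-\tau_\star+o(1)}$.

For example, take $\nu=1$, $\pi_+=1/4$ and $\xi=6$. Then $m_+=5$, $m_-=3$ and $\tau_\star=3.2$, and part (b) applies. Parts (a) and (c) show that one bias parameter separates the two ways of imposing the FLS as widely as possible on the minority class.

Imbalance is unnecessary if $\alpha\to0$ is taken first, because sampling noise already breaks the tie.

**Corollary 4.8.** *Let $\pi_+=\pi_-$, $\phi_\pm>\pi/4$ and $\nu>0$, and fix $\epsilon>0$. With probability tending to one, the training set and the $\mathsf W_j$ have the following property. For every small enough $\eta$, and then every small enough $\alpha$, the stopped network assigns one and the same label to at least a $1-\epsilon$ fraction of each test class.*

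## 5 Conclusion

Strong feature learning selects an order in which the classes are learned, and the stopped classifier retains that order. Without a bias, the leading class gains a margin of order $\log\log(1/\alpha)$. With a bias, the order is recorded in an intercept of size up to $\nu\Delta\log(1/\alpha)$, which can cause an entire class to be misclassified.

**Limitation and future direction.** Our results concern gradient flow, two layers, two classes and orthogonally separable data, and we report no experiments. The bias-free effect grows very slowly, and the data-dependent constants in Sections 4.1–4.3 are not optimized. We do not study the failure of very large initializations. Deeper networks wait polynomially long near the origin, so they may show a logarithmic head start even without biases. We have not proved this.

## Appendix: Proofs

The constant $C$ may change from line to line. Differential inequalities hold almost everywhere.

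### A.1 Gradient flow properties

The flow conserves $v_j^2-\|w_j\|^2$ (Du et al., 2018). Hence $|\dot v_j|\le C|v_j|$, so $v_j$ never vanishes and $r_j:=\|w_j\|=\varepsilon_jv_j>0$.

The derivative of $\langle w_j,x_i\rangle$ vanishes almost everywhere on its zero set. The chain rule therefore holds for any choice of $s_{ij}$, and gives
$$-\dot L=\sum_j\big(\|\dot w_j\|^2+\dot r_j^2\big)+\nu(P_+-P_-)^2.\tag{5}$$
In particular, $L\le L(0)\le1$ for small $\alpha$. Put
$$A_c=R_c/\gamma_c,\qquad g_c=\frac1n\sum_{i\in I_c}p_ix_i,\qquad F_i=y_i(f(x_i)-b).$$
Since $g_c/P_c$ lies in the convex hull of class $c$, we have $\gamma_cP_c\le\|g_c\|\le CP_c$.

We use a path-length form of the trapping argument of Phuong and Lampert (2021) and Min et al. (2024). For $j\in V_c$, let $\tilde x_i=cy_ix_i$. Then $\dot w_j=\frac{r_j}n\sum_ip_is_{ij}\tilde x_i$ is a nonnegative combination of the $\tilde x_i$. By Assumption 3.1 and the triangle inequality,
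$$\langle\dot w_j,\tilde x_k\rangle\ge\lambda\|x_k\|\,\|\dot w_j\|\qquad\text{for all }k.\tag{6}$$
Let $\rho_j=\int_0^t\|\dot w_j\|$, and call $j$ *trapped* once $\lambda\rho_j\ge2r_j(0)$. We record three facts.

**(T1)** If $j\in V_c$ is trapped, then $r_j\le\frac32\rho_j$, and (6) gives $\langle w_j,\tilde x_k\rangle\ge\lambda\|x_k\|r_j/3$ for all $k$. Thus $j$ is active exactly on $I_c$, and
$$\dot w_j=r_jg_c,\qquad \dot r_j=\langle w_j,g_c\rangle\ge c_0P_cr_j,\qquad c_0:=\tfrac\lambda3\min_i\|x_i\|.$$

**(T2)** Before trapping, $r_j,\rho_j\le C\alpha$ and $|\dot r_j|\le\|\dot w_j\|\le Cr_j(P_++P_-)$. Over that whole period, both $r_j^2$ and the neuron's output on each training point have size and total variation $O(\alpha^2)$. Together with (T1), this gives
$$F_i=\sum_{j\in V_c\text{ trapped}}r_j\langle w_j,x_i\rangle+O(\alpha^2)\qquad(i\in I_c).\tag{7}$$

**(T3)** Every $j\in V_c$ satisfies $\dot r_j\le\frac1n\sum_{i\in I_c}p_i[\langle w_j,x_i\rangle]_+\le r_j\|g_c\|$. The last step holds because the inputs of one class have positive inner products, so deleting terms from $g_c$ cannot increase its norm.

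### A.2 Proof of Lemma 4.1

Average (7) with the convex weights that represent $\gamma_cu_c$. This gives
$$\min_{I_c}F_i\le\gamma_c\sum_{j\in V_c}r_j\langle w_j,u_c\rangle+O(\alpha^2)\le R_c+O(\alpha^2).\tag{8}$$

For the lower bound we use a smoothed margin, as in Lyu and Li (2020). Let $G=-\log\sum_{I_c}e^{-F_i}\le\min_{I_c}F_i$. Then $\dot G=\sum_{I_c}q_i\dot F_i$, where $q$ is the probability vector with $q_i\propto e^{-F_i}\propto p_i/(1-p_i)$. With $p_*=\max_{I_c}p_i\le nP_c$, we have
$$q_i\ge(1-p_*)\frac{p_i}{nP_c}.$$

A trapped $j\in V_c$ contributes $\dot r_j\langle w_j,x_i\rangle+r_j^2\langle g_c,x_i\rangle\ge0$ to $\dot F_i$. Summing these contributions with weights $p_i/n$ gives
$$E_j:=\dot r_j^2+\|\dot w_j\|^2\ge2r_j\dot r_j\|g_c\|\ge\gamma_cP_c\,\tfrac{d}{dt}r_j^2 .$$
Its contribution to $\dot G$ is therefore at least
$$(1-p_*)E_j/P_c\ge\gamma_c\tfrac d{dt}r_j^2-nE_j .$$
By (5), the $E_j$ have total integral at most $1$. Trapped neurons of the other class contribute nothing. Untrapped neurons contribute $O(\alpha^2)$ in total, by (T2). Hence
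$$\min_{I_c}F_i\ge G\ge R_c-n-\log n-O(\alpha^2),$$
which proves the first claim.

Combining this bound with the first inequality of (8) yields
$$\sum_{j\in V_c}\|w_j-r_ju_c\|^2=2\Big(A_c-\sum_{j\in V_c}r_j\langle w_j,u_c\rangle\Big)\le C .$$
By Cauchy–Schwarz, $\sum_{V_c}r_j[\langle w_j,x\rangle]_+$ differs from $A_c[\langle u_c,x\rangle]_+=R_cN_c(x)$ by at most $C\sqrt{A_c}\|x\|$. ∎

Since $L\le1$, all training margins are at least $-n$. On $[-n,\infty)$ we have $\ell(u)\asymp1/(1+e^u)\asymp e^{-u}$. With $M_c:=R_c+cb$, the lemma thus gives
$$P_c\asymp e^{-M_c},\qquad L\asymp P_++P_- .\tag{9}$$

### A.3 Proof of Lemma 4.2

Use $S=S_c$ as the time variable. Choose $k\in V_c$ and $i_0\in I_c$ as in Assumption 3.1. By (6), $\langle w_k,x_{i_0}\rangle\ge\alpha/C$ at all times. Hence $r_k\ge\alpha/C$ and $\|\dot w_k\|\ge\alpha p_{i_0}/C$. In particular $A_c\ge\alpha^2/C$, so it suffices to prove the lemma with $\log(A_c/\alpha^2)$ on the right.

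By (7), $|F_i|\le CA_c$ on $I_c$. The function $\log p_i$ is $1$-Lipschitz in the margin, so $|\log(p_i/p_l)|\le CA_c$ for $i,l\in I_c$, whatever the value of $b$. Therefore
$$\delta:=\|g_c/P_c-\bar x_c\|\le C\min\{1,A_c\}.$$

**Trapping takes bounded clock.** As long as $A_c\le1$, we have $p_{i_0}\ge P_c/C$ and so $\rho_k\ge\alpha S/C$. Choose a constant $S_0$ at which this bound forces trapping. By (T3), $A_c\le C\alpha^2e^{CS}$. For small $\alpha$ it follows that $A_c\asymp\alpha^2$ and $A_c\le 1$ on $[0,S_0]$. The lemma holds on this interval, and $k$ is trapped from $S_0$ on.

**The accumulated error is small.** Let $S_0\le S'\le S$. Each neuron that is untrapped at $S'$ satisfies $r_j(S')\le Cr_k(S')$. Each trapped neuron grows at rate at least $c_0$. Hence $A_c(S')\le Ce^{-2c_0(S-S')}A_c(S)$, and
$$\int_0^S\min\{1,A_c(S')\}\,dS'\le C\log(2+A_c(S)).\tag{10}$$

**The growth rate is $m_c$.** By (T3), $\frac d{dS}\log A_c\le2(m_c+\delta)$. For the reverse bound, let $Y=r_k+\langle w_k,\bar x_c\rangle/m_c$. For $S\ge S_0$ we have $Y\in[r_k,2r_k]$, and (T1) gives
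$$\frac{dY}{dS}\ge\langle w_k,\bar x_c\rangle+m_cr_k-2\delta r_k\ge(m_c-2\delta)Y .$$
Integrate both inequalities from $S_0$, and use (10) and $A_c\ge Y^2/4$. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

We work on $[0,\alpha^{-3/2}]$, where $|b|\le\nu t\le\sqrt\alpha$. On $I_c$ the margins are $O(A_c+\sqrt\alpha)$. We can therefore choose a small constant $\delta_0>0$ such that $R_c\le\delta_0$ implies $A_c\le1$ and $L>\bar\eta$. Let $t_c$ be the first time at which $R_c=\delta_0$.

**Before $t_c$.** Here $1/P_c=2n/n_c+O(A_c+\sqrt\alpha)$. Lemma 4.2 gives $S_c\le C\Lambda$, so $t_c\le C\Lambda$. It also gives $S_c(t_c)=\Lambda/m_c+O(1)$. Integrating $dt=dS_c/P_c$ and using (10), we obtain
$$t_c=\frac{2n\Lambda}{n_cm_c}+O(1).$$
Thus $t_--t_+\asymp\Lambda$ and $t_\eta\ge t_-$.

**After $t_c$.** Let $\tilde R_c$ start from $\delta_0$ at $t_c$ and accumulate only the increments of $R_c$ due to trapped neurons. By (T2), $\tilde R_c=R_c+O(\alpha^2)$. By (T1), (T3) and (9),
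$$\tfrac d{dt}\tilde R_c\asymp\tilde R_ce^{-\tilde R_c}.$$
Separating variables gives
$$\frac{e^{R_c}}{1+R_c}\asymp1+t-t_c .\tag{11}$$
In particular $L(\alpha^{-3/2})\le C\alpha^{3/2}<\eta$, so $t_\eta$ lies in our interval.

By (11), $R_+\ge R_--C$ at $t_\eta$. Then (9) gives $R_-=M+O(1)$. Applying (11) to both classes,
$$\frac{e^{R_+}}{1+R_+}\asymp\frac{e^M}{1+M}+\Lambda .$$
Hence $R_+=H+O(\log(2+H))$, and Lemma 4.1 proves the theorem.

The corollary follows because $H=\log\Lambda$ for small $\alpha$, and $|\ell(u)-[-u]_+|\le\log2$. ∎

### A.5 Proof of Theorem 4.5

For later use, we list everything that the proof of the scalar estimates requires:

- relations (1) and (9), and the conclusion of Lemma 4.2;
- $L\le1$ is nonincreasing, $R_c\ge0$, and $R_c(0)\le C$;
- $R_c(t')\le R_c(t)+C$ whenever $t'\le t$;
- $-C\alpha^2(P_++P_-)\le\dot R_c\le C(1+R_c)P_c$.

The last two properties follow from (T1)–(T3).

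**Step 1: the bias equalizes the margins.** Put $Q=R_++R_-=M_++M_-$ and $D=M_+-M_-$. Fix $t$. For small $\alpha$, at all earlier times,
$$\dot D=\dot R_+-\dot R_-+2\nu(P_+-P_-)\le P_-\big(C(1+Q(t))e^{-D}-\nu\big).$$
The right side is negative once $D>\log(1+Q(t))+C$. The same argument applies to $-D$, so
$$|D(t)|\le\log(1+Q(t))+C.\tag{12}$$
By (9), $\min_cM_c=M+O(1)$. Hence $Q\le2M+\log(1+Q)+C$, which gives $Q\le C(1+M)$. It follows that $M_\pm=M+O(\zeta)$. With $\beta=-b$, this reads
$$R_\pm=M\pm\beta+O(\zeta),\qquad\text{and so}\qquad|\beta|\le M+O(\zeta).\tag{13}$$

**Step 2: the clocks determine the bias.** Let
$$d_c=\frac{[-\log(\alpha^2+R_c)]_+}{2m_c}.$$
This is nonnegative, and it vanishes when $R_c\ge1$. Lemma 4.2 gives $S_c=\Lambda/m_c-d_c+O(\zeta)$. By (1),
$$\beta=\nu(\Delta\Lambda+d_+-d_-)+O(\zeta).\tag{14}$$

If $M$ is bounded, (2) follows from (13). In that case (14) also gives $d_-\ge\Delta\Lambda-C$, which is the claim $R_-=O(\alpha^{2m_-\Delta})$.

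Now let $M$ be large, so that $Q\ge2$. Suppose $R_+<1$. Then $R_-\ge1$, so (14) gives $\beta\ge-O(\zeta)$. By (13), $R_+\ge M-O(\zeta)\ge1$, a contradiction.

Thus $d_+=0$, and (13) and (14) give $\beta\le B+O(\zeta)$. If $R_-\ge1$, then $\beta=\nu\Delta\Lambda+O(\zeta)$ by (14). If $R_-<1$, then $\beta=M+O(\zeta)$ by (13). In both cases $\beta\ge B-O(\zeta)$. This proves (2), and Lemma 4.1 gives the formula for $f$.

**Step 3: time.** Since $L$ is nonincreasing,
$$te^{-M}\le\int_0^tL\le C(S_++S_-)\le C(\Lambda+\zeta).$$
This is the upper bound in (3), and it shows that $L\to0$.

By (9) and (12), $P_c\le C(1+Q)^{1/2}e^{-Q/2}$. Hence $\frac d{dt}e^{Q/2}\le C(1+Q)^{3/2}$. Integrating and using $Q/2\ge M-C$ gives $e^M\le C(1+t)(1+M)^{3/2}$, which is the lower bound. ∎

### A.6 Proof of Proposition 4.6

Fix a horizon $T$. Constants here may depend on $\alpha$, $\nu$ and $T$, but not on $n$ or $d$.

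Let $K_{ik}=y_iy_k\langle x_i,x_k\rangle$. Gaussian and Bernstein tail bounds, with a union bound, show that with high probability
$$\max_{i,k}\big|K_{ik}-1-\sigma^2d\,\mathbf 1\{i=k\}\big|\le C\big(\sigma\sqrt{\log n}+\sigma^2\sqrt{d\log n}\big)=o(1).\tag{15}$$
Likewise, $\max_i|y_i\langle x_i,s\rangle-1|=o(1)$.

Given $\mathsf W_j$, the variables $\langle\mathsf W_j,x_i\rangle$ are independent Gaussians with standard deviation $\sigma$. Their means $\pm\langle\mathsf W_j,s\rangle$ are $O_P(d^{-1/2})=o_P(\sigma)$. So with high probability they are uniformly $o(1)$, and each neuron starts active on at least a third of its own class. We work on these events.

**Neurons specialize immediately.** For $j\in V_c$, put $e_{ji}=\langle w_j,\tilde x_i\rangle$. By (15), $\|\dot w_j\|\le Cr_j$, so $r_j\asymp1$ on $[0,T]$. Also
$$\dot e_{ji}=\frac{r_j}n\sum_kp_ks_{kj}K_{ik}\in[0,C].$$
Thus all margins are bounded, and $p_k\ge1/C$. The initially active samples of class $c$ remain active, so $\dot e_{ji}\ge1/C$ for every $i$.

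All $e_{ji}$ are therefore positive from some time $t_1=o(1)$ on. At $t_1$ we have $r_j=\alpha+o(1)$, while $e_{ji}$, $\langle w_j,s\rangle$ and $b$ are $o(1)$.

**The limiting flow.** Write $\operatorname{av}_c$ for the average over $k\in I_c$. After $t_1$, for $j\in V_c$ and $i\in I_c$, we have up to uniform $o(1)$ errors
$$\dot r_j=\pi_c\operatorname{av}_c(p_ke_{jk}),\qquad \dot e_{ji}=r_j\big(\pi_c\operatorname{av}_cp_k+\xi p_i\big),\qquad \dot b=\nu\sum_cc\,\pi_c\operatorname{av}_cp_k .$$
Here $p_i=1/(1+\exp(\sum_{j\in V_c}r_je_{ji}+cb))$. On bounded sets, this vector field is Lipschitz in the supremum norm, with a constant independent of $n$.

Since $\pi_c+\xi=\pi_cm_c^2$, the system without errors is solved by
$$r_j=\alpha\cosh(m_cS_c),\qquad e_{ji}=\alpha m_c\sinh(m_cS_c),$$
with $S_c$ and $b$ from (4). Grönwall's inequality gives the convergence of the training margins.

**Test points.** For $j\in V_c$ and $t\ge t_1$, we have $\frac d{dt}\langle w_j,cs\rangle=r_jP_c+o(1)$. Hence $\langle w_j,cs\rangle\to\alpha\sinh(m_cS_c)/m_c\ge0$. It follows that $cf(cs)\to R_c/m_c^2+cb=\Gamma_c$, uniformly on $[0,T]$. Finally,
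$$\mathbb E_z|f(cs+\sigma z)-f(cs)|\le\sigma\sum_jr_j^2=o(1),$$
and Markov's inequality completes the proof. ∎

### A.7 Proof of Theorem 4.7

For the system (4), set $P_c=\dot S_c$ and $L=\sum_c\pi_c\ell(R_c+cb)$. Since $\cosh\le1+\sinh$ on $[0,\infty)$,
$$0<\dot R_c\le(2m_cR_c+\alpha^2h_cm_c^2)P_c.\tag{16}$$
Moreover, $\dot L=-\sum_cP_c\dot R_c-\nu(P_+-P_-)^2<0$. Whenever (4) reaches risk $\eta<\log2$, the stopping time of the network therefore converges to that of (4).

Relation (9) follows from $L\le\log2$. The conclusion of Lemma 4.2 follows from the formula for $R_c$. So for fixed $\nu>0$, the system has all the properties listed in A.5. It obeys (2), (3) and the bound on $R_-$, with $\Delta=\cos\phi_--\cos\phi_+$ and with constants that do not involve $n$ or $d$. By Proposition 4.6, it remains to find the signs of $\Gamma_\pm$.

**(a)** By (2), both training margins equal $M+O(\zeta)$, and
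$$\Gamma_+=\cos^2\phi\,(M-B\tan^2\phi)+O(\zeta),\qquad \Gamma_-\ge M\cos^2\phi_--O(\zeta).$$
Also,
$$\frac{B\tan^2\phi}M=\min\Big\{\tan^2\phi,\ \frac{\tau_\star\Lambda}M\Big\}.$$
In the first case of (a), this ratio is at least a constant greater than $1$. In the second, it is at most a constant less than $1$. Since $\zeta=o(M)$, the claimed signs hold once $M$ exceeds a constant $M_0$.

**(b)** The hypothesis implies $\phi>\pi/4$. Take $\epsilon=(\tau_\star-\tau)/2$. For small $\alpha$, (3) gives $M\le(\tau_\star-\epsilon)\Lambda$ on $[0,\alpha^{-\tau}]$. The proof of (a) then covers all times in this interval with $M\ge M_0$.

While $M\le M_0$, we have $R_-=O(\alpha^{2m_-\Delta})$. Write $m=m_+$, $\beta=-b$ and $\omega=2+4m/\nu$. The hypothesis says that $\omega<m^2$.

Consider a time in this period at which $R_+=\omega\beta$, so that $\beta\ge0$. For $\beta,u\ge0$ we have $1+e^{\beta+u}\ge(1+e^\beta)(1+u/2)$. Therefore
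$$P_+\le\frac{\pi_+}{(1+e^\beta)(1+2m\beta/\nu)},\qquad P_-\ge\frac{\pi_-e^{-R_-}}{1+e^\beta}.$$
By (16) and $\dot\beta=\nu(P_--P_+)$,
$$\frac d{dt}(R_+-\omega\beta)\le\frac{(\omega\nu+\alpha^2h_+m^2)\pi_+-\omega\nu\,\pi_-e^{-R_-}}{1+e^\beta}.$$
This is negative for small $\alpha$, because $\pi_+<\pi_-$. The function $R_+-\omega\beta$ starts at zero, so it is negative at all positive times in this period. Hence $\beta>0$ and $\Gamma_+<(\omega/m^2-1)\beta<0$.

**(c)** On $[0,1/\alpha]$ we have $|b|\le\alpha$. Suppose $L(1/\alpha)>\eta$. Then some $R_c$ is bounded by a constant at time $1/\alpha$, and hence on the whole interval. This gives $P_c\ge1/C$ and $S_c(1/\alpha)\ge1/(C\alpha)$, which contradicts the formula for $R_c$ when $\alpha$ is small.

Thus $t_\eta\le1/\alpha$. At that time $\ell(R_c+cb)\le\eta/\pi_+<\log2$, so $R_c+cb\ge\delta_1$ for a constant $\delta_1>0$. For small $\alpha$, we conclude that $\Gamma_c\ge(\delta_1-\alpha)/m_c^2-\alpha>0$. ∎

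### A.8 Proof of Corollary 4.8

Assumption 3.1 holds with high probability by A.6. The two empirical means almost surely have different norms. Call the class with the longer mean positive, and let $m=1/\cos\phi_+$ be the common limit of the norms.

The vector $\bar u=u_+/\gamma_+$ is the shortest one with $\langle\bar u,x_i\rangle\ge1$ on $I_+$. By (15), $\langle\bar x_+,x_i\rangle=m^2+o(1)$ uniformly on $I_+$, so $\|\bar u\|\le1/m+o(1)$. Since $\langle\bar u,\bar x_+\rangle\ge1$, expanding the square gives $\|\bar u-\bar x_+/m^2\|^2=o(1)$. Consequently, $N_+(x)$ tends in probability to $\cos^2\phi_+<1/2$ on positive test points and to $0$ on negative ones.

Now fix a typical training set with $n$ large. For fixed $\eta$ and small enough $\alpha$, Theorem 4.5 has $B=M$, and so
$$f(x)/M=2N_+(x)-1+O\big((1+\|x\|)M^{-1/2}\big).$$
For small enough $\eta$, this is negative on at least a $1-\epsilon$ fraction of each class. ∎
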